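# Learning Preferences with Unreliable Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm estimating one customer-product matrix often holds many others and cannot tell which are relevant. Farias and Li showed that if all $n$ matrices of size $m\times m$ share $r$-dimensional row and column spaces, and the noise is balanced, then each can be recovered with mean squared error $O(r^2/m^2+r^2/(\gamma^2mn))$, where $\gamma$ measures signal strength. We remove both assumptions. Only an unknown subset of the matrices needs to share these spaces. The others may form a majority and may be chosen by an adversary who does not see the noise. Under the same sixth-moment condition, we give a polynomial-time algorithm with error $O(r/(\gamma mn)+r^2/(\gamma^2m^2))$, where $\gamma$ is computed as if the other matrices were zero. The algorithm is not told the subset, $r$ or $\gamma$. For constant $\gamma$, the bound saves a factor $r$ in the side-information term and equals the minimax rate of the problem without contamination.

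**Keywords:** side information; slice recovery; tensor recovery; robust estimation; negative transfer

## 1. Introduction

Suppose an online retailer wants to estimate how likely each customer is to buy each product. Purchases are rare, so it also turns to records of searches, clicks, ratings and responses to promotions. Some of these reflect the tastes that drive purchases. Others mostly reflect page layout, automated traffic, or sellers manipulating their own ratings.

Pooling every record exposes the estimate to the worst of them. Screening the records one at a time is also inadequate, since a distortion too small to detect in one record can dominate the error when many records share it. We ask whether the retailer can obtain the full benefit of the relevant records without knowing which they are.

### 1.1. Representing Unreliable Data as a Tensor

Farias and Li (2017) stack the records as the $n$ slices of an $m\times m\times n$ tensor. They assume that every slice is a noisy version of a matrix $US^kV^\top$, with common $U,V\in\mathbb R^{m\times r}$. They also assume that the noise is *balanced*: in each of the first two unfoldings, all rows have the same total variance. Their Theorem 1 bounds the mean squared error of each slice by a constant times

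$$
\frac{r^2}{m^2}+\frac{r^2}{\gamma^2mn},\tag{1}
$$

where $\gamma\le1$ is their learning rate. Their lower bound is of order $r^2/m^2+r/(mn)$. Without balance, their Theorem 2 adds a term that can be as large as $r^2/(\gamma^2m)$.

We impose their model only on an unknown set of slices, and we do not require balance.

### 1.2. Our Approach and Contributions

Our algorithm discards slices that have too much influence on the leading eigenvectors of a pooled Gram matrix. It stops when the remaining slices fit in a small subspace, and it uses the target slice to estimate within that subspace.

**Recovery with a Corrupted Majority:** We prove the error bound

$$
\frac{r}{\gamma mn}+\frac{r^2}{\gamma^2m^2},\tag{2}
$$

where $\gamma$ is the learning rate after all slices outside the relevant set are replaced by zero. The guarantee therefore charges no more for an adversarial slice than for an empty one. It has no logarithmic factors and needs no further assumption on incoherence, condition number, or separation between relevant and irrelevant slices.

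**Optimal Rates:** When $\gamma$ is constant, or $n\le\gamma m/r$, our guarantee matches a lower bound that holds even with Gaussian noise and no corruption. The only regime in which (2) can exceed the order of (1) is $n>m$ with $\gamma\to0$. We show that in this regime no estimator can guarantee (1) under corruption.

**Adaptation:** The algorithm needs only a bound on the sixth moment of the noise. It satisfies (2) for the best of the exponentially many candidate sets. Its error also never exceeds the single-matrix rate $r/m$ by more than a constant factor.

### 1.3. Related Work

**Shared Subspaces:** For i.i.d. light-tailed noise, sharp subspace and tensor estimation bounds are due to Cai and Zhang (2018) and Zhang and Xia (2018). Agterberg (2026) gives optimal rates for the common subspace of symmetric matrices. Zhang et al. (2022) and Zhou and Chen (2025) handle unequal variances under incoherence and stronger tail conditions. These results require a common subspace for all the data. On such data they can be sharper than (2) when $\gamma$ is small, and we claim no novelty for saving the factor $r$ under i.i.d. Gaussian noise without corruption.

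**Outlying Tasks:** The closest statistical model is that of Tian et al. (2025), in which most regression vectors lie near a common subspace. With a fraction $\varepsilon$ of outlying tasks, the error bound for their spectral method contains a term $\sqrt{\varepsilon r}$ that more data does not reduce. Liu and Weng (2026) and Charisopoulos and Damle (2022) study principal components when a fraction of the tasks or machines is corrupted.

**Robust Methodology:** The closest algorithmic result is by Steinhardt et al. (2018). They tolerate up to one third outliers by returning a subspace of dimension at most $15r$, provided the span of the inliers is stable under deleting a corresponding fraction of them. We borrow their idea of enlarging the subspace. Using a little trusted data to overcome an untrusted majority is due to Charikar et al. (2017). Bakshi and Kothari (2021) recover a list of candidate subspaces from a minority of inliers with a well-behaved distribution.

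Iterative outlier removal goes back to Dunagan and Vempala (2004) and Diakonikolas et al. (2016). Our charging rule is the primal-dual device of Bar-Yehuda and Even (1981), and our tuning rule is that of Lepski (1991). The analysis adapts the leave-one-out method (see Chen et al. 2021). Its new ingredient is a choice of spectral cutoff under which no small group of relevant slices can be made to look influential.

## 2. Model and Problem

We observe $X^1,\dots,X^n\in\mathbb R^{m\times m}$, with $m\ge2$. A constant $K\ge1$ is given.

### 2.1. Clean Sets and Their Learning Rate

**Definition 1.** A nonrandom set $T\subseteq[n]$ is *clean* if $X^k=M^k+\epsilon^k$ for $k\in T$, where:

1. each $M^k$ is deterministic with entries in $[-1,1]$;
2. the entries of $(\epsilon^k)_{k\in T}$ are independent and centered, with sixth moments at most $K^6$;
3. $(\epsilon^k)_{k\in T}$ is independent of $(X^k)_{k\notin T}$.

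Slices outside $T$ may have any rank, size and joint distribution. They may be designed with full knowledge of the matrices $M^k$ and of the algorithm.

**Definition 2.** Let $T$ be clean, with some $M^k\ne0$. Form the two unfoldings $[M^k]_{k\in T}$ and $[(M^k)^\top]_{k\in T}$ by horizontal concatenation. The *slice rank* $r_T$ is the larger of their ranks. Let $\sigma_T$ be the smallest of all their nonzero singular values, and set

$$
\gamma_T=\frac{r_T\sigma_T^2}{m^2n},\qquad R_T=\frac{r_T}{\gamma_T}=\frac{m^2n}{\sigma_T^2}.
$$

The normalization uses $n$ rather than $|T|$. Bounded entries give $\gamma_T\le1$, so $R_T\ge1$. If $T=[n]$ and both unfoldings have the same rank, $\gamma_T$ is the learning rate of Farias and Li.

### 2.2. Our Problem

We seek one estimator that, for every clean $T$, has small error

$$
\mathrm{SMSE}_T(\hat M)=\max_{k\in T}\frac1{m^2}\mathsf E\|\hat M^k-M^k\|_F^2 .
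$$

## 3. Lower Bounds and Incumbent Approaches

**Proposition 1.** *There is a universal $c>0$ such that the following hold for every estimator, every $0<\gamma\le1/128$, and standard Gaussian noise.*

*(i) If $1\le r\le m/2$, there is an instance with $T=[n]$ clean, $r_T=r$ and $\gamma_T\ge\gamma$ on which*

$$
\mathrm{SMSE}_T\ge c\left[\frac{r^2}{m^2}+\min\left\{\frac rm,\frac r{\gamma mn}\right\}\right].
$$

*(ii) If $n\ge100$, there is an instance with a clean $T$ such that $|T|\ge n/4$, $r_T=1$, $\gamma_T\ge\gamma$ and*

$$
\mathrm{SMSE}_T\ge\frac c{m^2}\min\left\{m,\frac1{\gamma\log n}\right\}.
$$

Appendix A contains the proof. Part (i) is a routine version of the lower bound of Farias and Li with the learning rate prescribed, and it serves as our benchmark. Part (ii) shows that (1) cannot survive corruption unchanged. For $r=1$, $n=m^2$ and $\gamma=m^{-1/2}$, expression (1) equals $2/m^2$, while the lower bound has order $m^{-3/2}/\log m$.

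### 3.1. Incumbent Approaches

One could treat each column as a task and apply a robust multi-task method. This leaves $r$ free parameters per column, and so gives no better than the rate $r/m$.

One could instead filter whole slices. The difficulty is that a direction of $U$ may appear in only about $n/R_T$ of them. A filter that loses a small constant fraction of the clean slices can erase that direction, even when $\gamma_T$ is constant. We must be able to delete most of the slices while losing only a fraction of order $1/R_T$ to mistakes.

## 4. An Algorithm for Robust Slice Recovery

We describe the estimate of slice 1; every other slice is treated in the same way. Let $\kappa\ge1$ be a sufficiently large constant depending only on $K$, and put

$$
\rho(R)=\frac{mR}{n}+R^2 .
$$

Clip all entries of $X^k$ to $[-1-m^{1/5},\,1+m^{1/5}]$ and call the result $Y^k$. The first three stages are run for each guess $R\in\{1,2,4,\dots\}$ of $R_T$ with $R\le m/\kappa$.

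**Stage 1: Shrinkage.** We suppress the small singular values of each side slice. Set

$$
s^2=\frac{m^2}{32R},\qquad g(B)=B^\top B(B^\top B+s^2I)^{-1},\qquad Z_k=Y^kg(Y^k).
$$

**Stage 2: Filtering.** Define

$$
H_A=\sum_{k\in A}Z_kZ_k^\top,\qquad\theta=\kappa(m+nR),\qquad t_l=\theta(2-2^{-l/8})\quad(l=0,1,\dots).
$$

Start with $A=\{2,\dots,n\}$ and give each slice a charge of zero. While $H_A$ has more than $\kappa R$ eigenvalues above $2\theta$, perform the following round.

1. Let $\ell$ be the least index for which $H_A$ has more than $m2^{-\ell}$ eigenvalues above $t_\ell$. Denote these eigenvalues by $\lambda_1,\dots,\lambda_S$, with orthonormal eigenvectors $x_1,\dots,x_S$.
2. For $k\in A$, compute the score $\tau_k=\sum_{i\le S}\|Z_k^\top x_i\|^2/\lambda_i$. Flag $k$ if $\tau_k>S/(2n)$.
3. Raise the charge of each flagged slice at rate $\tau_k$ until some charge reaches 1. Remove from $A$ the slices with charge 1.

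The index $\ell$ exists, and $\ell\ge1$ and $S>\kappa R$. The scores sum to $S$, so the flagged scores sum to at least $S/2$. Each round therefore removes a slice.

At termination, let $\hat U$ be the span of the eigenvectors of $H_A$ with eigenvalue above $2\theta$. Obtain $\hat V$ by running Stages 1 and 2 on the transposed slices. Both spaces have dimension at most $\kappa R$.

**Stage 3: Projection.** Let $\Pi B=P_{\hat U}BP_{\hat V}$. Let $\operatorname{thr}(B)$ retain the singular components of $B$ with singular value above $\kappa\sqrt m$. Set

$$
\hat M_R=\Pi Y^1+\operatorname{thr}(Y^1-\Pi Y^1).
$$

The second term recovers strong features of the target that the side slices missed.

**Stage 4: Selection.** Add to the grid its next point $\bar R$, the least element of $\{1,2,4,\dots\}$ exceeding $m/\kappa$, and set $\hat M_{\bar R}=0$. Output $\hat M^1=\hat M_{\hat R}$, where $\hat R$ is the smallest grid point satisfying

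$$
\|\hat M_{\hat R}-\hat M_R\|_F\le2\kappa^2\sqrt{\rho(R)}\quad\text{for all grid points }R>\hat R.\tag{3}
$$

### 4.1. Practical Considerations

There are $O(\log m)$ grid points, and each filter runs for at most $n$ rounds. Counting an eigendecomposition as $O(m^3)$ operations, one target costs $O(n^2m^3\log m)$. We have not optimized the constants or exploited sparsity.

## 5. Recovery Guarantees for Robust Slice Learning

**Theorem 1.** *There are constants $\kappa$ and $c(K)$, depending only on $K$, such that the algorithm satisfies*

$$
\mathrm{SMSE}_T(\hat M)\le c(K)\min\left\{\frac{r_T}{m},\ \frac{r_T}{\gamma_Tmn}+\frac{r_T^2}{\gamma_T^2m^2}\right\}
$$

*for every clean set $T$ with nonzero signal.*

Appendix B contains the proof. We note four consequences, dropping the subscript $T$.

1. **A corrupted majority.** Suppose a fixed fraction of the slices, however small, is clean and has constant learning rate as a tensor in its own right. Then $\gamma$ is constant and the error is $O(r^2/m^2+r/(mn))$. By Proposition 1(i), this rate is optimal even without corruption.

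2. **Comparison with (1).** Take $T=[n]$. Expression (2) equals the second term of (1) multiplied by $\gamma/r+n/m$. It is thus at most twice (1) whenever $n\le m$. For constant $\gamma$, the floor $r^2/m^2$ is reached with $m/r$ slices rather than $m$.

3. **Unbalanced noise.** The variances may follow any pattern. The worst-case term $r^2/(\gamma^2m)$ in Theorem 2 of Farias and Li is reduced by a factor $m$.

4. **No negative transfer.** Subsets of clean sets are clean. For a given target we may therefore minimize the bound over all clean sets containing it. Taking $T=\{k\}$ gives error $O(\operatorname{rank}(M^k)/m)$ for a nonzero $M^k$, whatever the other slices contain.

## 6. Conclusion

At a constant learning rate, the minimax rate of slice recovery can be attained in polynomial time even when most of the side information is adversarial. Two questions remain open.

1. **Small learning rates.** For $r=1$ and large $n$, our upper and lower bounds on $m^2\,\mathrm{SMSE}_T$ are of order $\gamma^{-2}$ and $(\gamma\log n)^{-1}$, both capped at $m$. We do not know the correct dependence on $\gamma$.

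2. **Adversaries who see the noise.** Our proof uses condition 3 of Definition 1. We do not know whether Theorem 1 holds when corrupted slices may depend on the noise in the clean side slices.

## References

Agterberg J (2026) Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

Bakshi A, Kothari PK (2021) List-decodable subspace recovery: Dimension independent error in polynomial time. *SODA*.

Bar-Yehuda R, Even S (1981) A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms* 2.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities* (Oxford University Press).

Brailovskaya T, van Handel R (2024) Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34. arXiv:2201.05142.

Cai TT, Zhang A (2018) Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46.

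Charikar M, Steinhardt J, Valiant G (2017) Learning from untrusted data. *STOC*.

Charisopoulos V, Damle A (2022) Communication-efficient distributed eigenspace estimation with arbitrary node failures. arXiv:2206.00127.

Chen Y, Chi Y, Fan J, Ma C (2021) Spectral methods for data science: A statistical perspective. *Found. Trends Mach. Learn.* 14.

Diakonikolas I, Kamath G, Kane D, Li J, Moitra A, Stewart A (2016) Robust estimators in high dimensions without the computational intractability. *FOCS*.

Dunagan J, Vempala S (2004) Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.* 68.

Farias VF, Li AA (2017) Learning preferences with side information. Manuscript of July 18, whose numbering we use. Published in *Management Sci.* 65 (2019).

Lepski OV (1991) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Liu D, Weng H (2026) Robust multi-task learning for principal component analysis. arXiv:2609.20733.

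Steinhardt J, Charikar M, Valiant G (2018) Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*.

Tian Y, Gu Y, Feng Y (2025) Learning from similar linear representations: Adaptivity, minimaxity, and robustness. *J. Mach. Learn. Res.* 26.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer).

Whittle P (1960) Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* 5.

Zhang A, Xia D (2018) Tensor SVD: Statistical and computational limits. *IEEE Trans. Inform. Theory* 64.

Zhang AR, Cai TT, Wu Y (2022) Heteroskedastic PCA: Algorithm, optimality, and applications. *Ann. Statist.* 50.

Zhou Y, Chen Y (2025) Deflated HeteroPCA: Overcoming the curse of ill-conditioning in heteroskedastic PCA. *Ann. Statist.* 53.

## A. Proof of Proposition 1

We use Assouad's lemma (Tsybakov 2009, Section 2.7) in the following form. Suppose $M^1$ ranges over the vertices of a $d$-dimensional Euclidean cube with edge length $a$. If the data laws at adjacent vertices are within total variation distance $0.7$, then every estimator has squared error at least $cda^2$ in expectation at some vertex. Standard Gaussian laws whose means are at distance at most 2 satisfy this condition.

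**Part (i).** Let $p=\lfloor m/(2r)\rfloor\ge m/(4r)$. Form $V\in\mathbb R^{m\times r}$ by stacking $p$ copies of $I_r/\sqrt p$ above zeros. Let $O$ be the orthogonal $r\times r$ discrete cosine matrix, whose entries are at most $\sqrt{2/r}$ in absolute value. With $a=p\sqrt r/2$, the entries of $aVOV^\top$ lie in $[-1,1]$, and $a^2\ge m^2/(64r)$.

Put $b^2=64\gamma$ and $\delta^2=1/(1+(n-1)b^2)$. Let $\Theta\in\mathbb R^{m\times r}$ have entries $\pm\delta$ in its last $\lfloor m/2\rfloor$ rows and zeros elsewhere. Set

$$
M^1=(aVO+\Theta)V^\top,\qquad M^k=bM^1\quad(k\ge2).
$$

Since $\Theta$ and $V$ occupy disjoint rows, all entries lie in $[-1,1]$, and $M^1$ has rank $r$ with nonzero singular values at least $a$. Hence $\sigma_T^2\ge nb^2a^2$ and $\gamma_T\ge\gamma$. Flipping one sign moves the whole tensor by exactly 2. Assouad's lemma gives squared error at least $cmr\delta^2\ge c'\min\{mr,mr/(\gamma n)\}$.

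For $n=1$ this also gives the term $r^2$. For $n\ge2$, take instead $M^1=V\Theta V^\top$ with $\Theta\in\{\pm1\}^{r\times r}$, and $M^k=aVOV^\top$ for $k\ge2$. Then $\gamma_T\ge1/128$, and Assouad's lemma gives $cr^2$.

**Part (ii).** Let $b^2=64\gamma$ and $\delta^2=c_0\min\{1/m,\,1/(\gamma m^2\log n)\}$, with $c_0$ a small constant. For $\eta\in\{\pm\delta\}^m$, set $M^1=(\tfrac12\mathbf 1+\eta)\mathbf 1^\top$ and give each clean side slice mean $bM^1$. The entries of $M^1$ lie in $[1/4,3/4]$, so $|T|\ge n/4$ implies $\gamma_T\ge\gamma$.

Let $\mu_\eta$ be the law of a clean side slice, and $\mu_0$ the corresponding law for $\eta=0$. Their means are at distance $\Delta=b\delta m$, with $\Delta^2\le64c_0/\log n$. For small $c_0$, the negative part of $2\mu_0-\mu_\eta$ has mass at most

$$
\mathsf P\{N(\Delta^2/2,\Delta^2)>\log2\}\le\frac1{100n}.
$$

Let $\mu'_\eta$ be the positive part, normalized to a probability measure. Then $(\mu_\eta+\mu'_\eta)/2$ is within $1/(100n)$ of $\mu_0$ in total variation.

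Put slice 1 in $T$, and put each side slice in $T$ independently with probability $1/2$. Draw the remaining slices independently from $\mu'_\eta$. Condition on $|T|\ge n/4$, an event of probability at least $0.99$. For every $\eta$, the side slices are then jointly within $0.02$ of $\mu_0^{\otimes(n-1)}$.

Flipping one sign moves $M^1$ by $2\delta\sqrt m\le2\sqrt{c_0}$, so adjacent data laws are within $0.7$. Assouad's lemma gives squared error at least $cm^2\delta^2$ on average over $T$, and hence for some fixed $T$. ∎

## B. Proof of Theorem 1

Fix a clean $T$ containing the target, which we label 1. Let $T'=T\setminus\{1\}$, and let $U$ be the column space of $[M^k]_{k\in T}$. Constants $C$ depend only on $K$, and never on $\kappa$. We take $\kappa$ large relative to them.

A set subscript denotes horizontal concatenation, as in $Z_J=[Z_k]_{k\in J}$. We write $\|B\|$ for the operator norm and $\|B\|_{(d)}$ for the norm $(\sum_{i\le d}\sigma_i(B)^2)^{1/2}$. The ratio $\|B\|_{(d)}^2/d$ is nonincreasing in $d$. If $\Phi$ has $d$ orthonormal columns, then $\|B^\top\Phi\|_F\le\|B\|_{(d)}$. The Eckart–Young theorem gives

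$$
\|B\|_F^2\le d\|B\|^2+\|B-B'\|_F^2\quad\text{whenever }\operatorname{rank}B'\le d.\tag{4}
$$

We use three published inequalities.

**Lemma 1.**

*(i) (Brailovskaya and van Handel 2024, Section 2.3.2.) Let $G$ be a sum of independent centered $d_1\times d_2$ matrices, each of norm at most $b$. Let $\sigma^2=\max\{\|\mathsf EGG^\top\|,\|\mathsf EG^\top G\|\}$, let $v^2$ bound the norm of the covariance matrix of the entries of $G$, and let $d=d_1+d_2$. Then*

$$
\mathsf E\|G\|\le C(\sigma+v\log^{3/2}d+b\log^2d).
$$

*(ii) (Convex concentration; Boucheron et al. 2013, Theorem 6.10.) If $\zeta$ has independent coordinates bounded by $b$, and $f$ is convex and 1-Lipschitz, then $\mathsf P\{f(\zeta)>\mathsf Ef(\zeta)+3b\sqrt x\}\le e^{-x}$.*

*(iii) (Whittle 1960.) If $\zeta$ has independent centered coordinates with sixth moments at most $(2K)^6$, then for any fixed matrix $B$,*

$$
\mathsf E|\zeta^\top B\zeta-\mathsf E\zeta^\top B\zeta|^3\le C\|B\|_F^3 .
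$$

Part (i) follows by self-adjoint dilation and Young's inequality from their bound $2\sigma+C(\sqrt{v\sigma}\log^{3/4}d+b^{1/3}\sigma^{2/3}\log^{2/3}d+b\log d)$.

In Steps 1–3, fix a grid point $R$ with $R_T\le R\le m/\kappa$, and define

$$
\nu=m+nR,\quad\Lambda=\frac{nm^2}R,\quad q=\min\{n,R\},\quad h=\frac\nu q,\quad j=\Big\lceil\frac n{16R}\Big\rceil,\quad L=\lceil\log_2q\rceil .
$$

Thus $\theta=\kappa\nu$ and $\Lambda\le\sigma_T^2$. We will show that the filter removes fewer than $j$ clean slices. The definitions give

$$
h\ge\max\{n,R,\sqrt m\},\qquad jR\le2h,\qquad\frac1q\le\frac{16j}n,\qquad q\le2^L<2q.\tag{5}
$$

### B.1. Step 1: Controlling the Noise

For $k\in T$, let $W^k=Y^k-M^k$ and $w_k=\|W^k\|$. Decompose

$$
Z_k=F_k+N_k,\qquad F_k=M^kg(Y^k),\qquad N_k=W^kg(Y^k).
$$

The columns of $F_k$ lie in $U$, and $\|F_k\|_F\le m$.

Let $P_l(A)$ project onto the leading $\lfloor m2^{-l}\rfloor$ eigenvectors of $H_A$, with ties broken by a fixed measurable rule. Put $d_l=\max\{R,\lfloor m2^{-l}\rfloor\}$ for $l<L$, and $d_L=R$.

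**Lemma 2.** *With probability at least $1-CR^{-3}$, we have $\sum_{k\in T}w_k^2\le Cnm$ and $\|N_{T'}\|^2\le C\nu$, and also*

$$
\|P_l(A)N_J\|^2\le C\nu2^{-l/2},\qquad\|P_l(A)N_J\|_{(d_l)}^2\le Chd_l\tag{6}
$$

*for all $0\le l\le L$ and all disjoint $A\subseteq\{2,\dots,n\}$ and $J\subseteq T'$ with $|J|\le j$.*

*Proof.* **Clipping.** Write $W^k=\xi^k+\beta^k$ with $\beta^k=\mathsf EW^k$. Clipping moves each entry towards the corresponding entry of $M^k$, and acts only if its noise exceeds $m^{1/5}$ in absolute value. Each entry of $\beta^k$ is therefore at most $K^6/m$ in absolute value, so $\|\beta^k\|_F\le K^6$. The entries of $\xi^k$ are independent, centered and bounded by $4m^{1/5}$. They have variance at most $K^2$ and sixth moment at most $(2K)^6$.

Lemma 1(i) gives $\mathsf E\|\xi^k\|\le C\sqrt m$. By Lemma 1(ii), there is then a constant $C_1$ with

$$
\mathsf P\{w_k>C_1\sqrt m\}\le e^{-m^{3/5}}.\tag{7}
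$$

Since $w_k\le3m^{6/5}$ always, Markov's inequality shows that $\sum_{k\in T}w_k^4\mathbf 1\{w_k>C_1\sqrt m\}\le nm$ except with probability $Cm^{-3}$. On this event,

$$
\sum_{k\in J}w_k^4\le C|J|m^2+nm\quad\text{for every }J\subseteq T.
$$

Cauchy–Schwarz gives the first claim.

**Linearization.** For any matrices $B,B'$, the resolvent identity gives

$$
g(B)-g(B')=s^2(B^\top B+s^2I)^{-1}\big[B^\top(B-B')+(B-B')^\top B'\big](B'^\top B'+s^2I)^{-1}.
$$

As $\|B(B^\top B+s^2I)^{-1}\|\le1/(2s)$, it follows that $\|g(B)-g(B')\|\le\|B-B'\|/s$. Hence $N_k=\xi^kg(M^k)+\Delta_k$ with $\|\Delta_k\|\le K^6+w_k^2/s$. Since $R\le m$, the preceding event gives

$$
\|\Delta_J\|^2\le\sum_{k\in J}\|\Delta_k\|^2\le C(R|J|+n).\tag{8}
$$

This is at most $Ch$ when $|J|\le j$, and at most $C\nu$ when $J=T'$.

**The linear term.** Let $\zeta$ have independent centered entries, bounded by $8m^{1/5}$ and of variance at most $v^2\le C$. Write $\mathcal L_J(\zeta)=[\zeta^kg(M^k)]_{k\in J}$ for $J\subseteq T'$. We claim that for any fixed orthogonal projector $P$,

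$$
\mathsf E\|P\mathcal L_J(\zeta)\|\le Cv\sqrt{\operatorname{rank}P+R|J|}+C\sqrt h,\qquad
\mathsf E\|P\mathcal L_J(\zeta)\|_F^2\le32v^2R|J|\operatorname{rank}P.\tag{9}
$$

Because $g(M^k)^2\preceq(M^k)^\top M^k/s^2$, every row of $g(M^k)$ has squared norm at most $32R/m$. This proves the second bound. For $G=P\mathcal L_J(\zeta)$, the same fact and $\|g(M^k)\|\le1$ give

$$
\mathsf EGG^\top\preceq32v^2R|J|\,P,\qquad\mathsf EG^\top G\preceq v^2(\operatorname{rank}P)I .
$$

The map $\zeta\mapsto G$ is a Euclidean contraction, so the covariance matrix of the entries of $G$ has norm at most $v^2$. One entry of $\zeta$ contributes a summand of norm at most $C\sqrt R\,m^{-3/10}$. The squares of the last two terms in Lemma 1(i) thus sum to at most

$$
C\log^3(2mn)+CRm^{-3/5}\log^4(2mn)\le C(\sqrt m+n+R+R^{2/5}n^{3/5})\le Ch.
$$

This proves (9).

**Splitting the noise.** Write $\xi=\xi'+\xi''$, where, entrywise, $\xi'$ is $\xi\mathbf 1\{|\xi|\le R^{1/4}\}$ minus its mean. Both parts are bounded by $8m^{1/5}$. The entries of $\xi'$ are also bounded by $2R^{1/4}$ and have variance at most $K^2$. Those of $\xi''$ have variance at most $(2K)^6/R$.

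Apply (9) with $P=I$, and then Lemma 1(ii) with $x=m^{1/10}$. The deviation is at most $Cm^{1/4}\le C\sqrt h$. Except with probability $Cm^{-3}$, we obtain

$$
\|\mathcal L_{T'}(\xi)\|^2\le C\nu,\qquad\|\mathcal L_{T'}(\xi'')\|^2\le C(\nu/R+h)\le Ch .
$$

Together with (8), this proves $\|N_{T'}\|^2\le C\nu$. It also gives $\|N_J-\mathcal L_J(\xi')\|^2\le Ch$ whenever $|J|\le j$. Since $h\le2\nu2^{-l}$ for $l\le L$, it remains to prove (6) with $\mathcal L_J(\xi')$ in place of $N_J$.

**A union bound.** Fix $A,J,l$, and let $G=P_l(A)\mathcal L_J(\xi')$. By Definition 1, the slices in $A$ are independent of the noise in $J$, so we may condition on them. From (9) and (5),

$$
(\mathsf E\|G\|)^2\le C(m2^{-l}+h)\le C\nu2^{-l}.
$$

We also have $(\mathsf E\|G\|_{(d_l)})^2\le Chd_l$. For $l<L$ this follows from the Frobenius bound in (9). For $l=L$ it follows from $\|G\|_{(R)}\le\sqrt R\|G\|$ and $m2^{-L}\le h$.

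Both norms of $G$ are convex 1-Lipschitz functions of $\xi'$. Apply Lemma 1(ii) with $b=2R^{1/4}$ and $x=3n+3\log R$. The squared deviation is at most $C(n\sqrt R+R)$. By (5), this is bounded both by $C\nu/\sqrt q\le C\nu2^{-l/2}$ and by $ChR\le Chd_l$. There are at most $2n3^n$ events, so their total failure probability is at most $R^{-3}$. ∎

In Steps 2 and 3 we work on the event of Lemma 2. In particular, $\|N_{T'}\|^2\le\theta$.

### B.2. Step 2: Retaining the Signal

**Lemma 3.** *If $A\subseteq\{2,\dots,n\}$ and $|T\setminus A|\le a$, then $P_U=P'+P''$ for orthogonal projectors satisfying*

$$
\Lambda P'\preceq4(H_A+\theta I),\qquad\operatorname{rank}P''\le4aR/n .
$$

*Proof.* Fix $k\in T$ and drop its index. Since $g(Y)^2\preceq I$ and $g(Y)^2\succeq2g(Y)-I$,

$$
FF^\top\succeq MM^\top-2s^2M(Y^\top Y+s^2I)^{-1}M^\top\succeq MM^\top-4(s^2+w^2)P_U .
$$

The last step uses $s\|M(Y^\top Y+s^2I)^{-1/2}\|\le s+w$, which follows from $M=Y-W$.

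Now $4ns^2=\Lambda/8$. Also $4\sum_{k\in T}w_k^2\le Cnm\le\Lambda/8$, because $\Lambda\ge\kappa nm$. With $\Gamma=\sum_{k\in A\cap T}F_kF_k^\top$, the bound $\sigma_T^2\ge\Lambda$ therefore gives

$$
\Gamma+\sum_{k\in T\setminus A}M^k(M^k)^\top\succeq\tfrac34\Lambda P_U .
$$

Let $P'$ be the spectral projector of $\Gamma$ for $[\Lambda/2,\infty)$, and let $P''=P_U-P'$. Taking the trace against $P''$ yields $\frac14\Lambda\operatorname{rank}P''\le am^2$, which is the rank bound. Finally,

$$
H_A\succeq\tfrac12\Gamma-\|N_{T'}\|^2I\succeq\tfrac14\Lambda P'-\theta I.\qquad∎
$$

### B.3. Step 3: Analyzing the Filter

The next lemma explains the choice of $\ell$. Below the cutoff, the bound on the number of eigenvalues halves from one level to the next, while the gaps between levels shrink much more slowly. This limits how far the noise in a few slices can tilt the leading eigenvectors towards itself.

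**Lemma 4.** *Suppose a round starts with $|T\setminus A|\le j$. Then every $J\subseteq A\cap T$ with $|J|\le j$ satisfies $\sum_{k\in J}\tau_k\le jS/(4n)$.*

*Proof.* Put

$$
\Phi=[x_1,\dots,x_S],\qquad D=\operatorname{diag}(\lambda_1,\dots,\lambda_S),\qquad B=Z_J^\top\Phi D^{-1/2}.
$$

Then $\|B\|\le1$ and $\|B\|_F^2=\sum_{k\in J}\tau_k$.

Let $H'=H_{A\setminus J}$ and $\alpha^2=jR/n$. Apply Lemma 3 to $A\setminus J$ with $a=2j$. We obtain

$$
Z_J=P''F_J+P'F_J+N_J,\qquad\operatorname{rank}P''\le8\alpha^2,\qquad\|F_J\|_F^2\le jm^2=\alpha^2\Lambda.\tag{10}
$$

Since $H'\preceq H_A$ and $\lambda_i>\theta$, Lemma 3 also gives $\|P'\Phi D^{-1/2}\|^2\le8/\Lambda$. By (4) and (10),

$$
\|B\|_F\le6\alpha+\|N_J^\top\Phi D^{-1/2}\|_F.\tag{11}
$$

Let $p=\min\{\ell-1,L\}$. Let $P$ be the spectral projector of $H'$ for $(t_p,\infty)$, and let $Q=I-P$. Split $Q=Q_0+\dots+Q_p$, where $Q_0$ corresponds to $[0,t_0]$ and $Q_l$ to $(t_{l-1},t_l]$.

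By the minimality of $\ell$ and the inequality $H'\preceq H_A$, the matrix $H'$ has at most $\lfloor m2^{-l}\rfloor$ eigenvalues above $t_l$ for each $l\le p$. Hence

$$
P\preceq P_p(A\setminus J),\qquad Q_l\preceq P_{l-1}(A\setminus J)\quad(1\le l\le p).
$$

**The part in $P$.** We have $d_p\le2S$. Indeed $R<S$, and if $p<L$ then $p=\ell-1$ and $m2^{-p}<2S$. The second bound in (6) now gives

$$
\|PN_J\|_{(S)}^2\le\max\{1,S/d_p\}\,Chd_p\le ChS.
$$

Using (5), we conclude that

$$
\|N_J^\top P\Phi D^{-1/2}\|_F^2\le\frac{ChS}\theta=\frac{CS}{\kappa q}\le\frac{CjS}{\kappa n}.\tag{12}
$$

**The part in $Q$.** Let $G=QZ_JBD^{-1/2}$. By the eigenvector equation, its $i$th column is

$$
G_i=QZ_JZ_J^\top x_i/\lambda_i=Q(I-H'/\lambda_i)x_i .
$$

Thus $G=Q\Phi-QH'\Phi D^{-1}$. Since $\|QH'\|\le t_p<\lambda_i$ for all $i$, we have $\|G\|\le2$. Lemma 3 gives $\|QP'\|^2\le12\theta/\Lambda$. Applying (4) and (10) to $G$, and using $\|N_J\|^2\le\theta$, we find

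$$
\|G\|_F\le2\sqrt8\,\alpha+\sqrt{12}\,\alpha+\|B\|_F\le10\alpha+\|B\|_F.\tag{13}
$$

For $l\le p$ we have $\lambda_i>t_{l+1}$. Inverting $I-H'/\lambda_i$ on the range of $Q_l$ gives

$$
\|Q_lx_i\|\le\frac{t_{l+1}}{t_{l+1}-t_l}\|G_i\|\le25\cdot2^{l/8}\|G_i\| .
$$

The first bound in (6) gives $\|Q_lN_J\|\le C\sqrt\nu\,2^{-l/4}$, where for $l=0$ we use $P_0(A\setminus J)=I$. Therefore

$$
\frac{\|N_J^\top Qx_i\|}{\sqrt{\lambda_i}}\le\frac1{\sqrt\theta}\sum_{l=0}^p\|Q_lN_J\|\,\|Q_lx_i\|\le\frac C{\sqrt\kappa}\sum_{l\ge0}2^{-l/8}\|G_i\|\le\tfrac12\|G_i\|.\tag{14}
$$

Combining (11)–(14) yields

$$
\|B\|_F\le11\alpha+C\sqrt{\frac{jS}{\kappa n}}+\tfrac12\|B\|_F .
$$

Since $S>\kappa R$, we have $\alpha^2\le jS/(\kappa n)$. Hence $\|B\|_F^2\le CjS/(\kappa n)\le jS/(4n)$. ∎

**Lemma 5.** *We can write $(I-P_{\hat U})M^1=E+E'$ with $\|E\|_F^2\le12\kappa\rho(R)$ and $\operatorname{rank}E'\le4R/n$.*

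*Proof.* We show by induction that $|T\setminus A|\le j$ throughout. Initially $T\setminus A=\{1\}$.

Consider a round that starts with this property. Fewer than $j$ slices of $T$ are flagged, since $j$ flagged slices would have total score above $jS/(2n)$, contradicting Lemma 4. That lemma therefore applies to the set of all flagged slices in $T$, and their total score is at most $jS/(4n)$. All flagged slices together have score at least $S/2$. So $T$ receives at most a fraction $j/(2n)$ of the charge in this round.

The total charge on all slices never exceeds $n$. The charge on $T$ accumulated through this round is thus at most $j/2$, and at most $j-1$ of its slices have been removed. Counting the target completes the induction.

Apply Lemma 3 to the final $A$ with $a=j$. If $j=1$, then $\operatorname{rank}P''\le4R/n$. If $j>1$, then $j<n/(8R)$, so $\operatorname{rank}P''<1$ and $P''=0$. In either case,

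$$
\|(I-P_{\hat U})P'\|^2\le12\theta/\Lambda .
$$

Take $E=(I-P_{\hat U})P'M^1$ and $E'=(I-P_{\hat U})P''M^1$. The result follows from $\|M^1\|_F\le m$ and $\theta m^2/\Lambda=\kappa\rho(R)$. ∎

### B.4. Step 4: Projection and Thresholding

Call a grid point $R$ *valid* if $R\ge R_T$, or $\rho(R)\ge mr_T$, or $R=\bar R$. Call it *accurate* if $\|\hat M_R-M^1\|_F\le\kappa^2\sqrt{\rho(R)}$.

**Lemma 6.** *A valid grid point $R$ is accurate with probability at least $1-CR^{-3}$. The point $\bar R$ is always accurate.*

*Proof.* The second claim follows from $\|M^1\|_F\le m\le\kappa\bar R$. For $R<\bar R$, put

$$
B=M^1-\Pi M^1=(I-P_{\hat U})M^1+P_{\hat U}M^1(I-P_{\hat V}).
$$

Except with probability $CR^{-3}$, we can write $B=E+E'$ with

$$
\|E\|_F^2+m\operatorname{rank}E'\le C\kappa\rho(R).\tag{15}
$$

If $R\ge R_T$, this follows from Lemma 5 and its transposed version. If $\rho(R)\ge mr_T$, take $E=0$ and use $\operatorname{rank}B\le2r_T$.

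Let $t=\kappa\sqrt m$ and $\hat B=\operatorname{thr}(B+W^1-\Pi W^1)$. By (7), which does not involve $R$, we have $\|W^1-\Pi W^1\|\le2w_1\le t/2$ except with probability $Cm^{-3}$. On that event $\|\hat B-B\|\le3t/2$, and Weyl's inequality gives

$$
\operatorname{rank}\hat B\le\#\{i:\sigma_i(B)>t/2\}\le\operatorname{rank}E'+4\|E\|_F^2/t^2 .
$$

Apply (4) to $\hat B-B$, with approximant $\hat B-E'$. By (15),

$$
\|\hat B-B\|_F^2\le5t^2\operatorname{rank}E'+10\|E\|_F^2\le C\kappa^3\rho(R).
$$

The map $\Pi$ is an orthogonal projector on $\mathbb R^{m\times m}$ of rank at most $\kappa^2R^2$. It is computed without slice 1, so it is independent of $\xi^1$. Lemma 1(iii) and Markov's inequality give

$$
\mathsf P\{\|\Pi\xi^1\|_F^2>(K^2+1)\kappa^2R^2\}\le CR^{-3}.
$$

Finally, $\hat M_R-M^1=\Pi\xi^1+\Pi\beta^1+(\hat B-B)$. Outside the exceptional events, its Frobenius norm is at most $C\kappa^{3/2}\sqrt{\rho(R)}\le\kappa^2\sqrt{\rho(R)}$. ∎

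### B.5. Final Steps

Let $R^*$ be the smallest valid grid point. All larger grid points are also valid. We claim that

$$
\rho(R^*)\le4\min\{mr_T,\rho(R_T)\}.\tag{16}
$$

If $R^*>1$, this holds because $R^*/2$ is not valid and $\rho(2R)\le4\rho(R)$. If $R^*=1$, it holds because $R_T\ge1$ and $\rho(1)\le2m$.

Let $R^\circ$ be the smallest grid point at least $R^*$ such that every grid point $R\ge R^\circ$ is accurate. It exists because $\bar R$ is accurate. It passes the test (3), so $\hat R\le R^\circ$. The test and the triangle inequality then give

$$
\|\hat M^1-M^1\|_F^2\le9\kappa^4\rho(R^\circ).
$$

If $R^\circ>R^*$, then $R^\circ/2$ is valid but not accurate. By Lemma 6, summing over the grid,

$$
\mathsf E\rho(R^\circ)\le\rho(R^*)+C\sum_{R\ge R^*}\rho(R)R^{-3}\le C\rho(R^*),
$$

where the last step uses that $\rho(R)/R^2$ is nonincreasing.

Combining this with (16), dividing by $m^2$ and substituting $R_T=r_T/\gamma_T$ gives the stated bound for slice 1. The same argument applies to every target in $T$. ∎
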